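\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Sb{\mathbb S}\def\A{\mathbf A}\def\af{\mathfrak a}
\def\Fc{\mathcal F}\def\Pc{\mathcal P}\def\Dc{\mathcal D}
\def\Lc{\mathcal L}\def\Mc{\mathcal M}\def\Tc{\mathcal T}
\def\1{\mathbf 1}\def\FB{\mathrm{FB}}\def\SB{\mathrm{SB}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Moral Hazard when the Agent and Nature\\ Both Control the Volatility}
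\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we solve a Holmstr\"om--Milgrom problem in which an action of the Agent determines only a set of drifts and volatilities, from which ``Nature'' picks the worst. Utilities are exponential, there are finitely many undominated actions, and the sets do not depend on time or state. The Agent's volatility sets have no isolated points, and they meet those of the Principal. The output is observed continuously, while the Agent uses pure strategies, revised on a time grid as fine as he wishes. We prove that the value of the Principal, over all contracts with exponential moments which are incentive compatible at every revision date, is given by an Isaacs equation with an explicit max--min--max Hamiltonian. Only deviations which produce no unexpected volatility are costly, and they are priced one at a time, at the volatilities most \emph{favourable} to the Principal. Under the same timing, we also solve the non--learning model of Mastrolia and Possama\"i with quadratic cost. There, contracts affine in the output and its quadratic variation are strictly sub--optimal, and a contract with two slopes attains the first--best once the Agent's ambiguity is large enough.
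\end{abstract}

\section{Introduction}

A manager who is paid on results affects their risk as well as their mean. He can take on leverage, hedge, or move to a project which nobody understands well. If the volatility attached to each choice is known, an employer who watches the results continuously can read it off their quadratic variation, and dictate it. Usually, however, a choice determines only a range of volatilities. These ranges overlap, and a quiet quarter may be due to the manager or to the market. The choice of risk is then a hidden action, and one would like to know how it should be rewarded.

\medskip
The continuous--time theory of moral hazard goes back to Holmstr\"om and Milgrom \cite{HM}, who obtained linear contracts when the Agent controls the drift and utilities are exponential. Sannikov \cite{San} treated a model with general utility by taking the continuation value of the Agent as a state variable. Cvitani\'c, Possama\"i and Touzi \cite{CPT} extended this method to volatility control, using second--order backward SDEs (2BSDEs for short). Their reduction has been revisited by Chiusolo and Hubert \cite{CH} and by Chiusolo, Hubert, Possama\"i and Touzi \cite{CHPT}, who show that the Principal does as well as if she chose the quadratic variation herself.

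\medskip
Volatility ambiguity was brought into this theory by Mastrolia and Possama\"i \cite{MP} and by Sung \cite{Sung}. In \cite{MP}, the Agent controls the drift, Nature controls the volatility, and each party evaluates a contract in the worst case allowed by its own beliefs. When these beliefs are fixed overlapping intervals, the optimal contract found there is affine in the output and its quadratic variation. Its value is the Holmstr\"om--Milgrom value at the highest volatility which both parties accept. Hern\'andez Santib\'a\~nez and Mastrolia \cite{HSM} allowed for general utilities and dynamics. They point out, in Remark 3.2 of the arXiv version, that the approach stops when the volatility depends on both the Agent and Nature. The Agent then faces a game in which both players act on the diffusion coefficient, and the 2BSDE representation of his value is no longer available.

\medskip
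Our goal is to treat this case, for exponential utilities and state--independent data. An action $a$ comes with a set $\Sigma_A(a)$ of covariance matrices which the Agent deems possible, a set $\Sigma_P(a)$ for the Principal, and sets of drifts for both. The Agent follows a pure strategy, and revises his action on a dyadic grid. He chooses this grid after seeing the contract, so that he can be arbitrarily fast, but he cannot react to the volatility which his current action is about to produce.

\medskip
Our main result is Theorem \ref{th:main}. It assumes finitely many undominated actions, overlapping beliefs, and sets $\Sigma_A(a)$ without isolated points. It identifies the value of the Principal, for any Lipschitz terminal payoff, with the viscosity solution of an Isaacs equation whose Hamiltonian has the form
\[
\max_a\ \min\Big\{\min_{S}\max_z L,\ \ \min_{a'}\ \inf_{\lambda\ge0}\ \max_{S,z}\,\big(L+\lambda\Delta_{a,a'}\big)\Big\}.
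\]
Here $S$ is the covariance, $z$ is the slope of the contract, $L$ is the flow of joint surplus, and $\Delta_{a,a'}$ is the rate at which the Agent loses by playing $a'$ instead of $a$. Three features of this formula stand out. First, $a'$ only ranges over the actions with $\Sigma_A(a')\subset\Sigma_A(a)\cap\Sigma_P(a)$. Hidden hedging can therefore be costly, whereas a deviation which might produce an unexpected volatility is deterred for free. Second, the incentive constraints do not interact: the Principal pays only for the hardest one. Third, the volatility in the incentive term is \emph{maximised} over, although both parties are pessimists.

\medskip
The reason is that the slope of a contract may depend on the current volatility. The Principal attaches the threat against each deviation to a few narrow corridors of volatilities, chosen where this threat is cheap. An Agent who considers deviating expects Nature to move the volatility into the corresponding corridors. The effect is already present when the Agent controls only the drift. In the non--learning model of \cite{MP}, with quadratic cost, interior first--best effort, a common interval $[\underline\alpha,\overline\alpha]$ and our timing, a contract with two slopes is optimal. It attains the first--best exactly when $\overline\alpha/\underline\alpha\ge1+R_A/R_P$, where $R_A$ and $R_P$ are the risk aversions (Theorem \ref{th:MP}). The idea that a pessimistic Agent can be made to evaluate each deviation under a different payment rule comes from static mechanism design, see Di Tillio, Kos and Messner \cite{DKM} and above all D\"utting, Feldman, Peretz and Samuelson \cite{DFPS}.

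\medskip
The main difficulty is to show that no contract does better, since we have no representation of a general contract. We avoid the need for one. On each short period, incentive compatibility provides a scenario under which a given deviation does not pay. We keep its volatility, change its drift, and obtain a scenario for an obedient Agent. Chaining these scenarios, we eliminate the contract with a single application of H\"older's inequality. What remains is a monotone scheme for the Isaacs equation. No smoothness of the value function and no dynamic programming principle for the Principal are assumed.

\medskip
The paper proceeds as follows. Section \ref{s:model} describes the model and Section \ref{s:values} states the main result. Section \ref{s:sb} proves it and gives applications. Section \ref{s:comp} discusses its scope and related work. Three technical proofs are in the Appendix.

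\section{The model}\label{s:model}

\subsection{The stochastic basis}

Fix $T>0$, an integer $d\ge1$, and a compact set $\Sb$ of symmetric positive definite $d\times d$ matrices. We write $|z|_S^2:=z\cdot Sz$. Let $\Omega$ be the space of continuous paths from $[0,T]$ to $\R^d$ starting at $0$, let $X$ be the canonical process, and $(\Fc_t)$ its raw filtration.

We denote by $\Mc$ the set of laws $\P$ for which there is a bounded predictable drift $\beta^\P$ such that $X-\int_0^\cdot\beta^\P_sds$ is a martingale whose quadratic variation has a Lebesgue density with values in $\Sb$. The quadratic variation can be defined pathwise \cite{Kar}. We may thus fix one predictable $\Sb$--valued process $\widehat\alpha$ which is this density under every $\P\in\Mc$. We call it the volatility.

We use three standard operations on $\Mc$.
\begin{itemize}
\item \emph{Change of drift.} By Girsanov's theorem, the drift on $(s,t]$ can be replaced by any bounded predictable process. The new law is equivalent to the old one, agrees with it on $\Fc_s$, and has an $\Fc_t$--measurable density.
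\item \emph{Pasting.} Countably many laws with uniformly bounded drifts which agree on $\Fc_t$ can be pasted along an $\Fc_t$--measurable partition.
\item \emph{Continuation.} A law can be continued after $t$ with a drift and a volatility which are constant on the intervals of a deterministic grid, their values being Borel functions of the past.
\end{itemize}
Recall also that martingales, brackets and stochastic integrals after time $t$ are preserved under almost every regular conditional distribution given $\Fc_t$, see \cite{SV}.

\subsection{The contracting problem}

\subsubsection{Actions and ambiguity sets}

Actions form a compact metric space $\A$, and have a continuous cost rate $c$. For $\Psi\in\{A,P\}$, the beliefs of party $\Psi$ are given by non--empty compact sets $\Sigma_\Psi(a)\subset\Sb$ and non--empty compact convex sets $B_\Psi(a,S)\subset\R^d$. They depend continuously on $a\in\A$ and $S\in\Sb$ for the Hausdorff distance. We set
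\[
\Theta_\Psi(a):=\{(b,S):\ S\in\Sigma_\Psi(a),\ b\in B_\Psi(a,S)\},\qquad \Sigma(a):=\Sigma_A(a)\cap\Sigma_P(a).
\]
The main theorem needs the following conditions. We say explicitly when they are used.

\begin{Assumption}\label{as}
\begin{itemize}
\item[$(i)$] $\A$ is finite.
\item[$(ii)$] No set $\Sigma_A(a)$ has an isolated point.
\item[$(iii)$] $\Sigma(a)\neq\emptyset$ for every $a\in\A$.
\item[$(iv)$] No action is dominated: if $a'\ne a$ and $\Theta_A(a')\subset\Theta_A(a)$, then $c(a')>c(a)$.
\end{itemize}
\end{Assumption}

The typical example is $dX_t=b(a_t)dt+\sigma(a_t,\nu_t)dW_t$, where $\sigma$ is continuous and invertible and Nature chooses $\nu_t$ in a compact connected set. Then $(ii)$ holds if no map $\sigma\sigma^\top(a,\cdot)$ is constant, and $(iv)$ holds if the drifts $b(a)$ are distinct.

\medskip
A \emph{grid} is a family $t_j=jh$ with $h=T2^{-n}$. A \emph{strategy} is a process $\af=\sum_j\af^j\1_{(t_j,t_{j+1}]}$, for some grid, where $\af^j$ is $\A$--valued and $\Fc_{t_j}$--measurable. The \emph{scenarios} of party $\Psi$ form the set
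\[
\Pc_\Psi(\af):=\big\{\P\in\Mc:\ (\beta^\P_t,\widehat\alpha_t)\in\Theta_\Psi(\af_t),\ dt\otimes\P\text{--a.e.}\big\},
\]
which is non--empty by continuation.

\begin{Remark}\label{r:timing}
Piecewise constant feedback strategies are common in games with controlled volatility \cite{PZ,Sir}. Some restriction is unavoidable here. If $\Sigma_A(0)=[1,2]$ and $\Sigma_A(1)=[3,4]$, the predictable rule $\af_t=\1_{\{\widehat\alpha_t\le2\}}$ has no scenario at all.
\end{Remark}

\subsubsection{Contracts and utilities}

A \emph{contract} is a family $\xi=(\xi^\P)_{\P\in\Mc}$ of $\Fc_T$--measurable random variables, such that $\xi^\P=\xi^\Q$ a.s.\ on every event on which $\P$ and $\Q$ are equivalent. We drop the superscript, and require as in \cite{MP} that
\begin{equation}\label{e:adm}
\sup_{\af}\ \sup_{\P\in\Pc_A(\af)\cup\Pc_P(\af)}\E^\P\big[e^{m|\xi|}\big]<\infty,\quad\text{for all }m\ge0.
\end{equation}
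The consistency condition holds for every universally measurable function of the path. It also holds for stochastic integrals of bounded predictable processes, which are limits in probability of one sequence of pathwise integrals \cite[Lemma 2.4]{Nutz}.\footnote{Under the continuum hypothesis, which is adopted in \cite{MP}, these integrals are themselves single random variables \cite{Nutz}. The formulation with families makes this axiom unnecessary.}

The Principal owns $\ell(X_T)$, where $\ell$ is Lipschitz. The risk aversions are $R_A,R_P>0$, and we put
\[
R:=\frac{R_AR_P}{R_A+R_P},\qquad\theta:=\frac{R_A}{R_A+R_P},\qquad\text{so that }\ \theta R_P=(1-\theta)R_A=R.
\]
Let $G^\af:=\exp\big(-R_A(\xi-\int_0^Tc(\af_s)ds)\big)$ be the disutility of the Agent. The worst--case certainty equivalents are
\[
J_A(\xi,\af):=-\frac1{R_A}\log\sup_{\P\in\Pc_A(\af)}\E^\P[G^\af],\qquad
J_P(\xi,\af):=-\frac1{R_P}\log\sup_{\P\in\Pc_P(\af)}\E^\P\big[e^{-R_P(\ell(X_T)-\xi)}\big].
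\]
For a grid time $t$, let $\Pc_A(\af;t,\P)$ be the set of elements of $\Pc_A(\af)$ which agree with $\P$ on $\Fc_t$. The continuation disutility of the Agent is
\[
U_t^\P(\af):=\esssup_{\P'\in\Pc_A(\af;t,\P)}\E^{\P'}[G^\af\,|\,\Fc_t],\quad\P\text{--a.s.}
\]

\begin{Definition}
The pair $(\xi,\af)$ is \emph{incentive compatible} if $U^\P_t(\af)\le U^\P_t(\af')$, $\P$--a.s., for every time $t$ of every grid, every $\P\in\Pc_A(\af)$, and every strategy $\af'$ equal to $\af$ on $[0,t]$.
\end{Definition}

The condition is imposed at all these dates because a max--min criterion at time $0$ says little about behaviour away from the worst scenario. Given a reservation level $y_0\in\R$, the first--best and second--best values are
\begin{align*}
V^\FB&:=\sup\{J_P(\xi,\af):\ J_A(\xi,\af)\ge y_0\},\\
V^\SB&:=\sup\{J_P(\xi,\af):\ J_A(\xi,\af)\ge y_0,\ (\xi,\af)\text{ incentive compatible}\}.
\end{align*}

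\section{The first--best and second--best values}\label{s:values}

For $p,z\in\R^d$, $S\in\Sb$ and a symmetric matrix $M$, define
\begin{align*}
F_a(S,z)&:=\min_{b\in B_A(a,S)}z\cdot b-c(a),\qquad\qquad\Delta_{a,a'}:=F_a-F_{a'},\\
L_a(S,z;p,M)&:=\frac12\Tr[MS]+F_a(S,z)+\min_{b\in B_P(a,S)}(p-z)\cdot b-\frac{R_A}2|z|_S^2-\frac{R_P}2|p-z|_S^2.
\end{align*}
Thus $L_a$ is the flow of joint surplus when the Agent carries the part $z$ of a total exposure $p$. The \emph{hidden deviations} from $a$ are the elements of
\[
\Dc(a):=\{a'\ne a:\ \Sigma_A(a')\subset\Sigma(a)\}.
\]
We introduce
\begin{align}
H^\FB_a(p,M)&:=\min_{S\in\Sigma(a)}\ \max_{z\in\R^d}\ L_a(S,z;p,M),\nonumber\\
H_{a,a'}(p,M)&:=\inf_{\lambda\ge0}\ \max_{S\in\Sigma_A(a'),\,z\in\R^d}\big\{L_a(S,z;p,M)+\lambda\Delta_{a,a'}(S,z)\big\},\quad a'\in\Dc(a),\label{e:pair}
\end{align}
and, with $\min\emptyset=+\infty$,
\[
H_a:=\min\Big\{H^\FB_a,\ \min_{a'\in\Dc(a)}H_{a,a'}\Big\},\qquad H^\FB:=\max_{a\in\A}H_a^\FB,\qquad H^\SB:=\max_{a\in\A}H_a.
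\]

\begin{Lemma}\label{l:slater}
Let Assumption \ref{as} hold. If $a'\neq a$ and $\Sigma_A(a')\subset\Sigma_A(a)$, then $\Delta_{a,a'}(S,z)>0$ for some $S\in\Sigma_A(a')$ and $z\in\R^d$. Moreover $H^\FB$ and $H^\SB$ are finite, continuous, and non--decreasing in $M$.
\end{Lemma}

\begin{proof}
If $\Theta_A(a')\subset\Theta_A(a)$, take $z=0$. Otherwise there are $S\in\Sigma_A(a')$ and $b'\in B_A(a',S)\setminus B_A(a,S)$. Take for $z$ a large multiple of a vector strictly separating $b'$ from $B_A(a,S)$.

The maximum in \eqref{e:pair} is continuous in $(\lambda,p,M)$, because $L_a$ decreases quadratically in $z$ and $\Delta_{a,a'}$ grows at most linearly. By the first part, it tends to $+\infty$ with $\lambda$, locally uniformly in $(p,M)$. The infimum can thus locally be taken over a fixed compact interval, and $H_{a,a'}$ is finite and continuous. The other claims are immediate.
\end{proof}

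For a continuous $H$, non--decreasing in $M$, consider
\begin{equation}\label{e:pde}
-\partial_tu-H(Du,D^2u)=0\quad\text{for }t<T,\qquad u(T,\cdot)=\ell.
\end{equation}
We rely on the comparison principle of \cite[Theorem 2.1]{GGIS}. On a bounded time interval, if an upper semicontinuous viscosity sub--solution $u_1$ and a lower semicontinuous super--solution $u_2$ have linear growth and $u_1(T,\cdot)\le\ell\le u_2(T,\cdot)$, then $u_1\le u_2$. Mollifications of $\ell$ provide barriers, so Perron's method \cite{CIL} gives a unique continuous solution with linear growth. Let $u^\FB$ and $u^\SB$ be the solutions for $H^\FB$ and $H^\SB$.

\begin{Theorem}\label{th:main}
Let Assumption \ref{as} hold. Then
\[
V^\FB=u^\FB(0,0)-y_0,\qquad V^\SB=u^\SB(0,0)-y_0.
\]
For every $\varepsilon>0$, there is an $\varepsilon$--optimal second--best pair $(\xi,\af)$ in which $\xi$ is a corridor contract, of the form \eqref{e:contract} below, and $\af$ is the unique best response. More precisely, $J_A(\xi,\af')<J_A(\xi,\af)=y_0$ whenever $\{\af'\ne\af\}$ has positive $dt\otimes\P$--measure for some $\P\in\Pc_A(\af)$.
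\end{Theorem}

\begin{Corollary}\label{c:main}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[$(i)$] If $\ell(x)=p\cdot x$, then $V^\FB=TH^\FB(p,0)-y_0$ and $V^\SB=TH^\SB(p,0)-y_0$.
\item[$(ii)$] If every $\Dc(a)$ is empty, then $V^\SB=V^\FB$. This is the case when each $\Sigma_P(a)$ is a singleton, however small the sets $\Sigma_A(a)$ are.
\end{itemize}
\end{Corollary}

\begin{proof}
In $(i)$, the solution of \eqref{e:pde} is $p\cdot x+(T-t)H(p,0)$. In $(ii)$, the two Hamiltonians coincide.
\end{proof}

\section{Moral hazard: solving the second--best problem}\label{s:sb}

\subsection{The Agent's continuation value}

We never solve the problem of the Agent for a general contract. The following properties suffice.

\begin{Lemma}\label{l:U}
Fix a contract, a strategy $\af$, a law $\P\in\Pc_A(\af)$ and grid times $s\le t$.
\begin{itemize}
\item[$(i)$] $\E^\P[U_t^\P(\af)^3]\le C$, where $C$ does not depend on $(\af,t,\P)$.
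\item[$(ii)$] For every $\eta\in(0,1)$, some $\P'\in\Pc_A(\af;t,\P)$ satisfies $\E^{\P'}[G^\af|\Fc_t]\ge(1-\eta)U_t^\P(\af)$.
\item[$(iii)$] $\E^\P[U_t^\P(\af)|\Fc_s]\le U_s^\P(\af)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By pasting, the family defining $U_t^\P(\af)$ is directed upwards. Hence $U_t^\P(\af)$ is the increasing limit of a sequence $\E^{\P_n}[G^\af|\Fc_t]$. Jensen's inequality and \eqref{e:adm} give $(i)$. In particular $0<U_t^\P(\af)<\infty$. To get $(ii)$, paste the $\P_n$ according to the first index at which the required inequality holds. The resulting law belongs to $\Pc_A(\af;s,\P)$, so that $U_s^\P(\af)\ge(1-\eta)\E^\P[U_t^\P(\af)|\Fc_s]$. This gives $(iii)$.
\end{proof}

\subsection{An upper bound for arbitrary contracts}

In each period we use at most one incentive constraint. A test records which one, its Lagrange multiplier, and the drifts under which the two parties will be evaluated.

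\begin{Definition}
A \emph{test} $\tau$ of an action $a$ consists of an action $a'$, a multiplier $\lambda\ge0$, a set $K\subset\Theta_A(a')$, and Borel maps $b_A,b_P$ on $K$ with $b_\Psi(b',S)\in B_\Psi(a,S)$. It must be of one of two types.
\begin{itemize}
\item A \emph{sharing test}: $a'=a$, $\lambda=0$, $K=\{(b',S)\}$ with $S\in\Sigma(a)$, and $b_A=b'$.
\item A \emph{deviation test}: $a'\in\Dc(a)$ and $K=\Theta_A(a')$.
\end{itemize}
\end{Definition}

With a test we associate the continuous function $H^\tau(p,M):=\sup_{(b',S)\in K}\max_z\Lambda$, where
\begin{align}
\Lambda:={}&\frac12\Tr[MS]+z\cdot b_A-c(a)+(p-z)\cdot b_P-\frac{R_A}2|z|_S^2-\frac{R_P}2|p-z|_S^2\nonumber\\
&+\lambda\big(z\cdot(b_A-b')+c(a')-c(a)\big).\label{e:Lambda}
\end{align}
We also associate with it a set $\Lc_h(\tau)$ of laws on $\R^d\times\R_+$. On any filtered probability space, take a predictable $K$--valued process $(b',S)$ and a continuous martingale $N$ with $d\langle N\rangle=S\,dt$. Starting from $(\Xi,\zeta,\rho)_0=(0,1,1)$, let
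\begin{equation}\label{e:sys}
\begin{gathered}
d\Xi=b_A\,dt+dN,\qquad\frac{d\zeta}{\zeta}=S^{-1}(b_P-b_A)\cdot dN,\\
\frac{d\rho}{\rho}=R_A\big(c(a')-c(a)\big)dt+S^{-1}(b'-b_A)\cdot dN.
\end{gathered}
\end{equation}
Then $\Lc_h(\tau)$ is the set of all resulting laws of $(\Xi_h,W)$, where
\begin{equation}\label{e:W}
W:=e^{Rc(a)h}\,\zeta_h^\theta\,\big((1+\lambda-\lambda\rho_h)^+\big)^{1-\theta}.
\end{equation}
The coefficients in \eqref{e:sys} are bounded uniformly over all tests. Hence $\Xi_h$ has uniformly bounded exponential moments, and for every $m\ge1$
\begin{equation}\label{e:mom}
\E\Big[\sup_{t\le h}\big|(\Xi_t,\zeta_t-1,\rho_t-1)\big|^m\Big]\le C_mh^{m/2},\qquad|\E[\rho_h]-1|\le Ch.
\end{equation}

The next result is the key step. The contract does not appear in the expectation on the right--hand side of \eqref{e:dual}.

\begin{Proposition}\label{p:dual}
Let $(\xi,\af)$ be incentive compatible with $J_A(\xi,\af)\ge y_0$, and take a grid of mesh $h<1$ which refines that of $\af$. For each $j$, let $\tau_j$ be a test of $\af^j$, chosen in an $\Fc_{t_j}$--measurable way, with multiplier $\lambda_j\le\overline\lambda$. Then there are $\P\in\Pc_A(\af)$ and $\Fc_{t_{j+1}}$--measurable variables $W_j\ge0$ such that the conditional law of $(X_{t_{j+1}}-X_{t_j},W_j)$ given $\Fc_{t_j}$ a.s.\ belongs to $\Lc_h(\tau_j)$, and
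\begin{equation}\label{e:dual}
J_P(\xi,\af)+y_0\le-\frac1R\log\E^\P\Big[e^{-R\ell(X_T)}\prod_jW_j\Big]+Ch.
\end{equation}
The constant $C$ depends only on the model, on $\xi$ and on $\overline\lambda$. If only sharing tests are used, incentive compatibility is not needed.
\end{Proposition}

\begin{proof}
\emph{Step 1: the scenario.} We construct laws $\P^j\in\Pc_A(\af)$ such that $\P^{j+1}=\P^j$ on $\Fc_{t_j}$, starting from an arbitrary $\P^0$. Given $\P^j$, let $E\in\Fc_{t_j}$ be the event that $\tau_j$ is a deviation test. Let $\af'$ be the strategy which plays the action $a'$ of $\tau_j$ on $(t_j,t_{j+1}]$ and equals $\af$ elsewhere. By Lemma \ref{l:U}$(ii)$ and incentive compatibility, there is $\Q\in\Pc_A(\af';t_j,\P^j)$ with
\begin{equation}\label{e:Q}
\E^\Q[G^{\af'}|\Fc_{t_j}]\ge(1-h^2)\,U_{t_j}^{\P^j}(\af).
\end{equation}
On $E$, define $\P^{j+1}$ by changing the drift of $\Q$ on $(t_j,t_{j+1}]$ into $b_A(\beta^\Q,\widehat\alpha)$. Outside $E$, continue $\P^j$ on this interval with the constant drift and volatility of the sharing test, and afterwards in any way compatible with $\af$. In both cases
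\begin{equation}\label{e:common}
\widehat\alpha\in\Sigma(\af^j)\quad\text{a.e.\ on }(t_j,t_{j+1}].
\end{equation}
On $E$, this is because $a'$ is a hidden deviation. Therefore $\P^{j+1}\in\Pc_A(\af)$.

Let $\P$ be the last of these laws, and $U_j:=U^\P_{t_j}(\af)$. This variable depends on $\P$ only through its restriction to $\Fc_{t_j}$. Solve \eqref{e:sys} on $(t_j,t_{j+1}]$, where $N$ is the martingale part of $X$ under $\P$, $S=\widehat\alpha$, and $b'=\beta^\Q$ on $E$. Call $\zeta_j$ and $\rho_j$ the terminal values, and define $W_j$ by \eqref{e:W}. The claim on conditional laws then holds.

\medskip
\emph{Step 2: a bound on the Agent's weighted disutility.} On $E$ we have $G^{\af'}\,d\Q/d\P^{j+1}=\rho_jG^\af$. Conditioning on $\Fc_{t_{j+1}}$ in \eqref{e:Q} thus gives
\[
\E^\P[\rho_jU_{j+1}|\Fc_{t_j}]\ge(1-h^2)U_j\quad\text{on }E.
\]
Since $\lambda_j=0$ outside $E$, combining this with Lemma \ref{l:U}$(iii)$ yields
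\[
\E^\P[(1-\eta_j)U_{j+1}|\Fc_{t_j}]\le(1+\overline\lambda h^2)U_j,\qquad\text{where }\eta_j:=\lambda_j(\rho_j-1).
\]
Put $\Pi_j:=\prod_{i<j}(1-\eta_i)^+$. As $(1-\eta)^+\le1-\eta+\eta^4$ for all real $\eta$, we obtain
\[
\E^\P[\Pi_{j+1}U_{j+1}]\le(1+\overline\lambda h^2)\,\E^\P[\Pi_jU_j]+\|\Pi_j\|_{L^3}\,\|\eta_j^4\|_{L^3}\,\|U_{j+1}\|_{L^3}.
\]
By \eqref{e:mom}, $\|\eta_j^4\|_{L^3}\le Ch^2$ and $\E^\P[(1-\eta_j)^4|\Fc_{t_j}]\le1+Ch$. The second bound gives $\|\Pi_j\|_{L^4}\le C$. With Lemma \ref{l:U}$(i)$, the last term in the display is therefore at most $Ch^2$. There are $T/h$ steps, $U_0\le e^{-R_Ay_0}$ and $U_{T/h}=G^\af$. Writing $\Pi:=\Pi_{T/h}$, we conclude that
\begin{equation}\label{e:agent}
\E^\P[\Pi\,G^\af]\le e^{-R_Ay_0}(1+Ch).
\end{equation}

\emph{Step 3: eliminating the contract.} Let $\zeta:=\prod_j\zeta_j$. The law $\zeta\cdot\P$ has drift $b_P$, so by \eqref{e:common} it belongs to $\Pc_P(\af)$. Since $\theta R_P=(1-\theta)R_A=R$,
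\[
e^{-R\ell(X_T)}\prod_jW_j=\Big(\zeta e^{-R_P(\ell(X_T)-\xi)}\Big)^\theta\big(\Pi\,G^\af\big)^{1-\theta}.
\]
By H\"older's inequality and \eqref{e:agent}, the expectation of this variable is at most $e^{-R(J_P(\xi,\af)+y_0)}(1+Ch)$. This is \eqref{e:dual}.
\end{proof}

Let $\Tc$ be the set of $C^3$ functions on $\R^d$ whose derivatives of orders one to three are bounded. The next two lemmas relate tests to our Hamiltonians. Their proofs are in the Appendix.

\begin{Lemma}\label{l:exp}
Let $\psi\in\Tc$ and $\overline\lambda\ge0$. There is $C$ such that for all $x$ and $h$, all tests $\tau$ with $\lambda\le\overline\lambda$, and all laws in $\Lc_h(\tau)$,
\[
\E\big[We^{-R(\psi(x+\Xi_h)-\psi(x))}\big]\ge1-Rh\,H^\tau\big(D\psi(x),D^2\psi(x)\big)-Ch^{3/2}.
\]
\end{Lemma}

\begin{Lemma}\label{l:tests}
Let Assumption \ref{as} hold. Each $a\in\A$ has a sequence of tests $(\tau_i(a))_{i\ge1}$ with $\inf_iH^{\tau_i(a)}\le H_a$. It also has a sequence of sharing tests for which this infimum is at most $H_a^\FB$.
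\end{Lemma}

\subsection{Corridor contracts}

A \emph{plan} $\pi$ for an action $a$ consists of a continuous default slope $z^\circ:\Sb\to\R^d$, a fine $\kappa\ge0$, and finitely many disjoint Borel sets $O_i\subset\Sb$, called corridors. Each corridor carries a slope $z_i\in\R^d$ and a rate $r_i\in\R$. Put $r:=\sum_ir_i\1_{O_i}$. When the plan is run on a period $(s,s+h]$, the Principal keeps an account
\[
I_t:=\max_{s\le t'\le t}\int_{t'}^tr(\widehat\alpha_\sigma)\,d\sigma\ \ge0.
\]
She uses the slope $Z_t:=z_i$ if $\widehat\alpha_t\in O_i$ and $I_t>0$, and $Z_t:=z^\circ(\widehat\alpha_t)$ otherwise. With $f(S):=\kappa\1_{\{S\notin\Sigma_A(a)\}}$, the wage for the period is
\[
w^\pi_{s,s+h}:=\int_s^{s+h}Z_t\cdot dX_t+\int_s^{s+h}\Big(\frac{R_A}2|Z_t|_{\widehat\alpha_t}^2-F_a(\widehat\alpha_t,Z_t)-f(\widehat\alpha_t)\Big)dt.
\]
The account ensures that Nature can trigger a threat which is expensive for the Principal only after spending enough time in states which are good for her. The fine is a forcing term of the kind used in \cite{CHPT}.

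A \emph{corridor contract} is a contract of the form
\begin{equation}\label{e:contract}
\xi=y_0+\sum_jw^{\pi_j}_{t_j,t_{j+1}},
\end{equation}
where $\pi_j$ is chosen in a finite set of plans as a Borel function of $X_{t_j}$. The recommended action $\af^j$ is that of $\pi_j$. All integrands are bounded, so \eqref{e:adm} holds.

\begin{Definition}
A plan for $a$ \emph{guarantees} $v$ at $(p,M)$ if, whenever $\widehat\alpha\in\Sigma_P(a)$ a.e.\ on a period $(s,s+h]$,
\begin{equation}\label{e:guar}
\int_s^{s+h}\big(L_a(\widehat\alpha_t,Z_t;p,M)+f(\widehat\alpha_t)\big)dt\ge vh.
\end{equation}
A step function $\varsigma:(0,1]\to\Sigma_A(a')$ \emph{punishes} $a'$ if, on every sub--interval $(s',s'+\delta]$ of the period on which $\widehat\alpha_t=\varsigma((t-s')/\delta)$ a.e., and whatever happened before $s'$,
\begin{equation}\label{e:pun}
\int_{s'}^{s'+\delta}\big(\Delta_{a,a'}(\widehat\alpha_t,Z_t)+f(\widehat\alpha_t)\big)dt>0.
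\end{equation}
The plan is \emph{deterrent} if $\A\setminus\{a\}$ is a finite union of Borel sets, the elements of each being punished by a common step function.
\end{Definition}

\begin{Proposition}\label{p:ic}
Every corridor contract satisfies $J_A(\xi,\af)\ge y_0$. If its plans are deterrent, then $(\xi,\af)$ is incentive compatible, $J_A(\xi,\af)=y_0$, and $\af$ is the unique best response in the sense of Theorem \ref{th:main}.
\end{Proposition}

\begin{proof}
Let $Y_t$ be $y_0$ plus the wage accrued up to $t$, and let $f_t$ be the fine charged at $t$. For a strategy $\af'$ and $\Q\in\Pc_A(\af')$, we have
\begin{equation}\label{e:Gamma}
\Gamma_t:=e^{-R_A(Y_t-\int_0^tc(\af'_s)ds)}=e^{-R_Ay_0}\,\mathcal E_t\,e^{-R_A\int_0^tg_sds},
\end{equation}
where
\[
g:=Z\cdot\beta^\Q-c(\af')-F_\af(\widehat\alpha,Z)-f,
\]
and $\mathcal E$ is the stochastic exponential of $-R_A\int Z\cdot(dX-\beta^\Q dt)$. As $Z$ is bounded, $\mathcal E$ is a $\Q$--martingale. If $\af'=\af$, then $f=0$ and $g\ge0$. Hence $U_t^\P(\af)\le\Gamma_t$ for every $\P\in\Pc_A(\af)$, and in particular $J_A(\xi,\af)\ge y_0$.

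Suppose now that the plans are deterrent. Fix $\P\in\Pc_A(\af)$ and $\af'$ equal to $\af$ on $[0,t]$. Take a grid which contains $t$ and refines those of the contract and of $\af'$. Continue $\P$ after $t$ as follows. On a cell where $\af'\ne\af$, let the volatility follow a step function which punishes the current action. On the other cells, let it be a constant in $\Sigma_A(\af)$. Then change the drift after $t$ into a Borel minimiser of $Z\cdot b$ over $B_A(\af',\widehat\alpha)$.

This defines $\Q\in\Pc_A(\af';t,\P)$, under which $g=-\Delta_{\af,\af'}(\widehat\alpha,Z)-f$ after $t$. The integral of $g$ is zero over a cell where the Agent obeys. By \eqref{e:pun}, it is negative over a cell where he deviates. Thus \eqref{e:Gamma} gives $U_t^\P(\af')\ge\Gamma_t\ge U_t^\P(\af)$. Taking $t=0$ and $\af'=\af$ shows that $J_A(\xi,\af)=y_0$.

Finally, assume that $\{\af'\neq\af\}$ is not $dt\otimes\P$--null. Let $t$ be the left end of the first cell on which a deviation has positive $\P$--probability. Change the drift of $\P$ on $[0,t]$ so that $g=0$ there, and continue as above. Under the resulting $\Q\in\Pc_A(\af')$, the integral $\int_0^Tg_sds$ is non--positive, and negative with positive probability. Hence $J_A(\xi,\af')<y_0$.
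\end{proof}

\begin{Proposition}\label{p:plan}
Let Assumption \ref{as} hold. If $v<H_a(p,M)$, some deterrent plan for $a$ guarantees $v$ at $(p,M)$. If $v<H_a^\FB(p,M)$, some plan for $a$ without corridors guarantees $v$ at $(p,M)$.
\end{Proposition}

\begin{proof}
We omit $(p,M)$. Let $z^\circ(S)$ be the maximiser of the strongly concave function $L_a(S,\cdot)$, which is continuous in $S$. If $v<H_a^\FB$, then $L_a(S,z^\circ(S))>v$ on $\Sigma(a)$. So for all large $\kappa$,
\begin{equation}\label{e:default}
L_a(S,z^\circ(S))+f(S)\ge v,\quad S\in\Sigma_P(a).
\end{equation}
This proves the second claim. Assume from now on that $v<H_a$.

\medskip
\emph{Step 1: threats.} For each $a'\ne a$ with $\Sigma_A(a')\subset\Sigma_A(a)$, we find finitely many points $(S_i,z_i)\in\Sigma_A(a')\times\R^d$, weights $m_i>0$ of sum one, and rates $r_i$, such that
\begin{equation}\label{e:threat}
\sum_im_i\Delta_{a,a'}(S_i,z_i)>0,\qquad\sum_im_ir_i>0,\qquad L_a(S_i,z_i)>v+r_i\ \text{ or }\ S_i\notin\Sigma_P(a).
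\end{equation}
Suppose first that $a'\in\Dc(a)$. We claim that the convex hull of the image of $\Sigma_A(a')\times\R^d$ under $(L_a-v,\Delta_{a,a'})$ meets $(0,\infty)^2$. If not, separation gives $\mu_1,\mu_2\ge0$, not both zero, with $\mu_1(L_a-v)+\mu_2\Delta_{a,a'}\le0$ on $\Sigma_A(a')\times\R^d$. Lemma \ref{l:slater} excludes $\mu_1=0$. The choice $\lambda=\mu_2/\mu_1$ then gives $H_{a,a'}\le v$, a contradiction. The claim provides the points and weights, and we take $r_i$ slightly below $L_a(S_i,z_i)-v$.

If $a'\notin\Dc(a)$, pick $S_1\in\Sigma_A(a')\setminus\Sigma_P(a)$ and $z_1=0$, and take $(S_2,z_2)$ from Lemma \ref{l:slater}. Then \eqref{e:threat} holds with $m_1$ small, $r_2<L_a(S_2,z_2)-v$, and $r_1$ large.

\medskip
\emph{Step 2: corridors.} The conditions \eqref{e:threat} are open in the $S_i$. By Assumption \ref{as}$(ii)$, we may move these points within their sets $\Sigma_A(a')$ so that they are all distinct, across all $a'$. Choose disjoint neighbourhoods $O_i$ of them, so small that $L_a(S,z_i)\ge v+r_i$ for $S\in O_i\cap\Sigma_P(a)$. Finally, take $\kappa$ so large that \eqref{e:default} holds and that $\kappa>|\Delta_{a,a'}(S,z)|$ for all $a'$, all $S$, and all slopes $z$ used by the plan.

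\medskip
\emph{Step 3: the guarantee.} When $\widehat\alpha_t\in\Sigma_P(a)$, the integrand in \eqref{e:guar} is at least $v+r(\widehat\alpha_t)\1_{\{I_t>0\}}$. The function $I$ is Lipschitz. Its derivative is $r(\widehat\alpha)$ a.e.\ on $\{I>0\}$, and $0$ a.e.\ on $\{I=0\}$. The integral in \eqref{e:guar} is therefore at least $vh+I_{s+h}\ge vh$.

\medskip
\emph{Step 4: deterrence.} If $\Sigma_A(a')\not\subset\Sigma_A(a)$, a constant volatility in $\Sigma_A(a')\setminus\Sigma_A(a)$ punishes $a'$, by the choice of $\kappa$. Otherwise, let $\varsigma$ take the values $S_i$ attached to $a'$, for durations $m_i$, in decreasing order of $r_i$. The function $t\mapsto\int_{s'}^tr(\widehat\alpha_\sigma)d\sigma$ is then concave on $[s',s'+\delta]$, vanishes at $s'$, and is positive at $s'+\delta$. Hence $I>0$ on $(s',s'+\delta]$. The slopes $z_i$ are thus in force, and \eqref{e:pun} follows from \eqref{e:threat}.
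\end{proof}

We now evaluate a plan from the side of the Principal. For a plan $\pi$ for $a$ and a Lipschitz function $\psi$, identify $a$ with the constant strategy and put
\[
T_h^\pi\psi(x):=-\frac1{R_P}\log\sup_{\P\in\Pc_P(a)}\E^\P\big[e^{-R_P(\psi(x+X_h)-w^\pi_{0,h})}\big].
\]

\begin{Lemma}\label{l:plan}
If $\pi$ guarantees $v$ at $(p,M)$, there is a continuous function $H^\pi$ with $H^\pi(p,M)=v$ such that, for every $\psi\in\Tc$,
\[
T_h^\pi\psi\ge\psi+hH^\pi(D\psi,D^2\psi)-C_{\pi,\psi}\,h^{3/2}.
\]
If $\psi$ is affine, one can take $C_{\pi,\psi}=0$.
\end{Lemma}

\begin{proof}
The slopes of $\pi$ are bounded. So for a suitable $C_\pi$, the plan guarantees at any $(p',M')$ the level
\[
H^\pi(p',M'):=v-C_\pi\big(|p'-p|+|p'-p|^2+|M'-M|\big).
\]
Under $\P\in\Pc_P(a)$, It\^o's formula gives
\[
e^{-R_P(\psi(x+X_h)-\psi(x)-w_{0,h}^\pi)}\le\mathcal E_h\exp\Big(-R_P\int_0^h\big(L_a(\widehat\alpha_t,Z_t;D\psi,D^2\psi)+f(\widehat\alpha_t)\big)dt\Big).
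\]
Here the derivatives are taken at $x+X_t$, and $\mathcal E$ is the stochastic exponential of $-R_P\int(D\psi-Z)\cdot(dX-\beta^\P dt)$. Freezing the derivatives at $x$ changes the integral by at most $Ch\sup_{t\le h}|X_t|$, and not at all if $\psi$ is affine. Under the law $\mathcal E_h\cdot\P$, the drift and volatility of $X$ are bounded, so that $\exp(Ch\sup_{t\le h}|X_t|)$ has expectation $1+O(h^{3/2})$. The result follows.
\end{proof}

\subsection{The Isaacs equation}

Both bounds are iterations of one--period operators. We pass to the limit with a one--sided version of the argument of Barles and Souganidis \cite{BS}, recalled in the Appendix.

\begin{Lemma}\label{l:BS}
Let $H$ be continuous and non--decreasing in $M$, and let $u$ solve \eqref{e:pde}. For small $h=T2^{-n}$, let $T_h$ map Lipschitz functions to real--valued functions. Assume that $T_h$ is monotone, and commutes with translations and with the addition of constants. Assume also that for every $\psi\in\Tc$ we have $T_h\psi\le\psi+C_\psi h$ for small $h$, and
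\[
\limsup_{h\to0,\ x'\to x}\frac{T_h\psi(x')-\psi(x')}h\le H\big(D\psi(x),D^2\psi(x)\big),\quad x\in\R^d.
\]
Then the functions $u_h(t_j,\cdot):=(T_h)^{(T-t_j)/h}\ell$ are Lipschitz, and $\limsup_hu_h(0,0)\le u(0,0)$. The symmetric statement, with lower bounds and lower limits, also holds.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bound.} For a test $\tau$, put
\[
T_h^\tau\psi(x):=-\frac1R\log\inf_{\Lc_h(\tau)}\E\big[We^{-R\psi(x+\Xi_h)}\big].
\]
By \eqref{e:mom}, for $h$ small in terms of $\lambda$, the event $\{W\ge1/2,\ |\Xi_h|\le1\}$ has probability at least $1/2$. Then $T_h^\tau\psi$ is finite for every Lipschitz $\psi$. The operator $T_h^\tau$ is monotone and commutes with translations and constants, so it preserves Lipschitz constants. With the tests of Lemma \ref{l:tests} and an integer $n$, set
\[
T_h:=\max_{a\in\A}\ \min_{i\le n}\ T_h^{\tau_i(a)},
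\]
and define $u_h$ as in Lemma \ref{l:BS}.

Let $(\xi,\af)$ be feasible for $V^\SB$. Apply Proposition \ref{p:dual}, taking for $\tau_j$ the first of the tests $\tau_i(\af^j)$, $i\le n$, which minimises $T_h^\tau[u_h(t_{j+1},\cdot)](X_{t_j})$. Then
\[
\E^\P\big[W_je^{-Ru_h(t_{j+1},X_{t_{j+1}})}\,\big|\,\Fc_{t_j}\big]\ge e^{-Ru_h(t_j,X_{t_j})}.
\]
By backward induction, \eqref{e:dual} gives $J_P(\xi,\af)+y_0\le u_h(0,0)+C_nh$ for all $h$ below some $h_n>0$.

Now let $n=n(h)$ tend to infinity so slowly that $h<h_n$ and $C_nh\to0$. Lemma \ref{l:exp} for the tests $\tau_1(a)$ gives $T_h\psi\le\psi+C_\psi h$. Applied to each fixed $\tau_i(a)$, it bounds the upper limit in Lemma \ref{l:BS} by $\max_a\inf_iH^{\tau_i(a)}\le H^\SB$, since $\A$ is finite. Hence $J_P(\xi,\af)+y_0\le u^\SB(0,0)$.

\medskip
\emph{Lower bound.} By Proposition \ref{p:plan} and Lemma \ref{l:plan}, there is a family of deterrent plans with $\sup_\pi H^\pi\ge H^\SB$. The functions $H^\pi$ are continuous, so by Lindel\"of's theorem a sequence $(\pi_i)$ has the same supremum. Set now $T_h:=\max_{i\le T/h}T_h^{\pi_i}$. By Lemma \ref{l:plan}, the symmetric part of Lemma \ref{l:BS} applies, and $\liminf_hu_h(0,0)\ge u^\SB(0,0)$.

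Consider the corridor contract which selects at time $t_j$ the first plan $\pi_i$, $i\le T/h$, maximising $T_h^{\pi_i}[u_h(t_{j+1},\cdot)](X_{t_j})$. Conditioning successively on the $\Fc_{t_j}$ under any $\P\in\Pc_P(\af)$, we find $J_P(\xi,\af)+y_0\ge u_h(0,0)$. By Proposition \ref{p:ic}, this pair is feasible and $\af$ is the unique best response.

\medskip
\emph{First--best.} Repeat both arguments with sharing tests only, and with plans without corridors.
\end{proof}

\subsection{Application to the non--learning model of \cite{MP}}

We take $d=1$, $\ell(x)=x$, $\A=[0,a_{\max}]$, $B_\Psi(a,S)=\{a\}$ and $c(a)=ka^2/2$, with $ka_{\max}\ge1$. The sets $\Sigma_\Psi=[\underline\alpha^\Psi,\overline\alpha^\Psi]$ do not depend on the action. Since $\A$ is infinite, Theorem \ref{th:main} does not apply directly, but Propositions \ref{p:dual} and \ref{p:ic} and Lemmas \ref{l:exp} and \ref{l:plan} do. Put
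\[
\overline\alpha:=\overline\alpha^A\wedge\overline\alpha^P,\qquad s(a):=a-c(a),\qquad q(z):=R_Az^2+R_P(1-z)^2.
\]
Then $L_a(S,z;1,0)=s(a)-Sq(z)/2$. The minimum of $q$ is $R$, attained at $z_0:=1-\theta$. Define
\begin{gather*}
v^\FB:=\frac1{2k}-\frac{\overline\alpha R}2,\qquad v^{\rm lin}:=\max_{a\in\A}\Big\{s(a)-\frac{\overline\alpha}2q(ka)\Big\},\\
v^\star:=\max_{a\in\A}\Big\{s(a)-\frac12\max\big(\overline\alpha R,\ \underline\alpha^Aq(ka)\big)\Big\}.
\end{gather*}
The rates $v^\FB$ and $v^{\rm lin}$ correspond to the first--best and second--best values found in \cite{MP}.

\begin{Theorem}\label{th:MP}
In this model, assume that $\underline\alpha^A<\overline\alpha^A$ and $\Sigma_A\cap\Sigma_P\ne\emptyset$. Then $V^\FB=Tv^\FB-y_0$, and the following hold.
\begin{itemize}
\item[$(i)$] If $\Sigma_A\not\subset\Sigma_P$, then $V^\SB=V^\FB$.
\item[$(ii)$] If $\Sigma_A\subset\Sigma_P$, then $V^\SB=Tv^\star-y_0$. This equals $V^\FB$ if and only if $\overline\alpha^A/\underline\alpha^A\ge1+R_A/R_P$.
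\item[$(iii)$] In both cases $V^\SB$ is attained with a constant action, by a contract whose slope is a function of $\widehat\alpha_t$ taking at most two values.
\item[$(iv)$] Contracts affine in $(X_T,\langle X\rangle_T)$ give at most $Tv^{\rm lin}-y_0$, which is strictly less than $V^\SB$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Lower bounds.} We use one plan on $(0,T]$, with default slope $z_0$ and a large fine. For $a=1/k$ and no corridor, it guarantees $v^\FB$ at $(1,0)$.

For the second--best, add one corridor $O$ with slope $ka$ and rate $1$. The account is then positive at a.e.\ time at which $\widehat\alpha\in O$. In case $(i)$, take $a=1/k$ and $O=\Sigma_A\setminus\Sigma_P$. The plan still guarantees $v^\FB$. In case $(ii)$, take $a$ attaining $v^\star$ and
\[
O:=\big\{S\in\Sigma_A:\ Sq(ka)\le\max\big(\overline\alpha R,\ \underline\alpha^Aq(ka)\big)\big\}.
\]
This set contains $\underline\alpha^A$, and the plan guarantees $v^\star$. In both cases a constant volatility in $O$ punishes every $a'\ne a$, because $\Delta_{a,a'}(S,ka)=k(a-a')^2/2$. Proposition \ref{p:ic}, and Lemma \ref{l:plan} with $\psi=\ell$ and $h=T$, show that these contracts achieve at least the stated values.

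\medskip
\emph{Upper bounds.} Suppose that each $a$ has a test $\tau(a)$, depending on $a$ in a Borel way, with bounded multipliers and $H^{\tau(a)}(1,0)\le v$. By Lemma \ref{l:exp} with $\psi=\ell$, the expectation in \eqref{e:dual} is at least $(1-Rhv-Ch^{3/2})^{T/h}$ for small $h$. Letting $h\to0$ gives $J_P+y_0\le Tv$.

The sharing test at $S=\overline\alpha$ has $H^\tau(1,0)=s(a)-\overline\alpha R/2\le v^\FB$. This settles the first--best and $(i)$. For $(ii)$, fix $\varepsilon>0$. If $a\le z_0/k+\varepsilon$, the sharing test gives at most $s(z_0/k)+\varepsilon-\overline\alpha R/2\le v^\star+\varepsilon$. Otherwise, consider also the deviation $a'=a-\varepsilon$. We have $\Delta_{a,a'}=\varepsilon(z-\widehat z)$, where $\widehat z:=k(a-\varepsilon/2)>z_0$. With $\lambda:=\underline\alpha^Aq'(\widehat z)/(2\varepsilon)\ge0$,
\[
H^\tau(1,0)=s(a)+\max_z\Big\{-\frac{\underline\alpha^A}2q(z)+\lambda\varepsilon(z-\widehat z)\Big\}=s(a)-\frac{\underline\alpha^A}2q(\widehat z).
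\]
The better of the two tests thus gives at most $v^\star+C\varepsilon$, and we let $\varepsilon\to0$. Moreover $v^\star=v^\FB$ if and only if $\underline\alpha^Aq(1)\le\overline\alpha^AR$, which is the stated condition. This proves $(ii)$ and $(iii)$.

\medskip
\emph{Affine contracts.} Let $\xi=\delta+zX_T+\frac\gamma2\langle X\rangle_T$. Under any scenario, $G^\af$ is a stochastic exponential multiplied by
\[
\exp\Big(-R_A\Big(\delta+\int_0^T\big(z\af_t-c(\af_t)\big)dt+\frac{\gamma-R_Az^2}2\langle X\rangle_T\Big)\Big).
\]
Let $a(z)$ maximise $za-c(a)$ over $\A$. For an Agent who plays $a(z)$ from some date on, a constant volatility at an endpoint of $\Sigma_A$ is a worst case. Under this volatility, any other current action is strictly worse. Incentive compatibility thus forces $\af=a(z)$ under each of the Agent's scenarios. Evaluating both parties at the constant volatility $\overline\alpha$ gives
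\[
J_A+J_P\le T\Big(s(a(z))-\frac{\overline\alpha}2q(z)\Big)\le Tv^{\rm lin},
\]
since $q(z)\ge q(ka(z))$. Finally, the maximiser $\widehat a$ in $v^{\rm lin}$ satisfies
\[
k\widehat a=\frac{1+k\overline\alpha R_P}{1+k\overline\alpha(R_A+R_P)}>z_0,
\]
so that $q(k\widehat a)>R$. Hence $v^{\rm lin}<v^\FB$. In case $(ii)$ we have $\underline\alpha^A<\overline\alpha$, and therefore also $v^{\rm lin}<v^\star$.
\end{proof}

\subsection{Comments}

\paragraph{Risk taking and hedging.}
Let $d=1$, $\ell(x)=x$ and $\A$ be finite. Suppose that the parties share the beliefs $B(a,S)=\{b(a)\}$ and $\Sigma(a)=[\underline\alpha(a),\overline\alpha(a)]$, with distinct drifts and non--degenerate intervals. Let $q_{a,a'}$ be the minimum of $q$ over the slopes with $z(b(a)-b(a'))\ge c(a)-c(a')$. Corollary \ref{c:main} and Lagrangian duality give
\[
\frac{V^\SB+y_0}T=\max_{a\in\A}\Big\{b(a)-c(a)-\frac12\max\Big(\overline\alpha(a)R,\ \max_{a'\in\Dc(a)}\underline\alpha(a')\,q_{a,a'}\Big)\Big\}.
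\]
Risk sharing is priced at the highest volatility of the recommended action, and incentives at the lowest volatility of the deviation. The Principal pays the larger of the two costs. A gamble with $\overline\alpha(a')>\overline\alpha(a)$ does not enter the formula, however much its interval overlaps that of $a$. For given drifts and costs, the most expensive deviations are those whose interval lies inside $\Sigma(a)$, close to its upper end.

\paragraph{Vanishing ambiguity.}
Let $\ell(x)=p\cdot x$, and take at least two and finitely many actions, with distinct known drifts. Let every volatility set be the closed ball of radius $\varepsilon$ around a positive definite matrix $S_0$. The infima over $\varepsilon$ and $\lambda$ in \eqref{e:pair} commute, so that
\[
\lim_{\varepsilon\to0}H^\SB(p,0)=\max_a\ \min_{a'\ne a}\ \max\big\{L_a(S_0,z;p,0):\ \Delta_{a,a'}(S_0,z)\ge0\big\}.
\]
Without ambiguity, one slope must satisfy all the constraints at once \cite{HM}. The two values can differ.

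For example, take $S_0$ equal to the identity, $p=(1,\dots,1)$ and $d\ge2$. Action $0$ has drift $p$ and cost $c_0\in(z_0,1)$. Action $i\in\{1,\dots,d\}$ has cost $0$ and neglects task $i$, so that its drift is $p$ with the $i$th coordinate replaced by $0$. The constraints for action $0$ are $z_i\ge c_0$, and each of them costs $m:=(R_A+R_P)(c_0-z_0)^2/2$. Up to the common term $-Rd/2$, the classical rate is $\max(d-c_0-dm,\,d-1)$, while the limit above is $\max(d-c_0-m,\,d-1)$. The latter is strictly larger when $c_0+m<1$. The value is thus discontinuous at zero ambiguity: in the limit, the agency cost of action $0$ is divided by $d$.

\section{Possible extensions and comparison with the literature}\label{s:comp}

\subsection{The scope of the results}

We have not treated general utilities, nor ambiguity sets which depend on the path, as the learning models of \cite{MP} do. Exponential utilities are used to eliminate the contract in Proposition \ref{p:dual}. With state--dependent sets, $\Dc(a)$ may jump with the state, and the Hamiltonian may then be discontinuous. Theorem \ref{th:main} provides $\varepsilon$--optimal contracts, and we obtain exactly optimal ones only in Theorem \ref{th:MP}.

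The information structure also matters. The Principal measures the volatility faster than the Agent revises his action, and Nature knows the current action. We make no claim about output observed at finitely many dates, or about an Agent who can hide a randomisation from Nature.

\subsection{Comparison with earlier work}

In \cite{MP,HSM}, and in the model with jumps of Mastrolia and Yan \cite{MY}, Nature controls the volatility. In \cite{MP}, efforts are arbitrary predictable processes, and the Agent responds pointwise to the current slope. In effect he knows the current volatility before acting, and he would slacken whenever the low slope of Theorem \ref{th:MP} is in force. The gap between $v^{\rm lin}$ and our value comes from this difference in timing. It persists although our Agent may revise his effort arbitrarily often. Remark \ref{r:timing} shows that unrestricted predictable efforts cannot be kept once the Agent affects the volatility sets.

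Ambiguity about the drift alone is studied by Miao and Rivera \cite{MR}, and with action--dependent sets by Dumav \cite{Dum}. A drift cannot be observed, so the slope of a contract cannot be indexed on it as it is here on the volatility.

In the static model of \cite{DFPS}, the Principal creates the ambiguity herself, by announcing several payment rules among which she is indifferent. The separation of the incentive constraints already appears there. Here the contract is unambiguous, the choice among slopes belongs to Nature, and the Principal fears this choice too. This is why the inclusion of volatility sets, the maximum over $S$ and the account $I$ appear. A max--min--max over actions, single deviations and contracts is also used by Ke and Ryan \cite{KR}, as a relaxation of the classical static problem.

Finally, the weight $1+\lambda-\lambda\rho$ in \eqref{e:W} is the classical likelihood ratio term of Holmstr\"om \cite{Hol} and Mirrlees \cite{Mir}, and its accumulation over periods is in the spirit of Marcet and Marimon \cite{MM}. Its negative part corresponds to Mirrlees' rare and severe punishments. Condition \eqref{e:adm} and the Agent's freedom to refine his grid make them ineffective.

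\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:exp}]
Write $(p,M):=(D\psi(x),D^2\psi(x))$ and
\[
\phi(y,\zeta,\rho):=\zeta^\theta\big((1+\lambda-\lambda\rho)^+\big)^{1-\theta}e^{-R(\psi(x+y)-\psi(x))},\qquad\zeta,\rho>0.
\]
This function is $C^3$ on a neighbourhood of $(0,1,1)$, with a neighbourhood and bounds which are uniform in $x$ and $\lambda\le\overline\lambda$. It is everywhere at most $C(1+\zeta)e^{C|y|}$. By \eqref{e:mom}, replacing $\phi$ by its second--order Taylor polynomial at $(0,1,1)$ changes $\E[\phi(\Xi_h,\zeta_h,\rho_h)]$ by $O(h^{3/2})$. It\^o's formula for this polynomial, and \eqref{e:mom} again, give
\[
\E[\phi(\Xi_h,\zeta_h,\rho_h)]=1+\E\int_0^h\gamma_t\,dt+O(h^{3/2}),
\]
where $\gamma_t$ is the generator of \eqref{e:sys} applied to $\phi$ at $(0,1,1)$. Put $\mu:=S^{-1}(b_P-b_A)$, $\mu':=S^{-1}(b'-b_A)$ and
\[
\chi:=p\cdot b_A+\frac12\Tr[MS]+\lambda\big(c(a')-c(a)\big).
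\]
Adding the drift of $\log\phi$ and half of its variance rate, we find
\[
\gamma=-R\chi-\frac\theta2|\mu|_S^2-\frac{1-\theta}2\lambda^2|\mu'|_S^2+\frac12\big|\theta\mu-(1-\theta)\lambda\mu'-Rp\big|_S^2.
\]
On the other hand, completing the squares in \eqref{e:Lambda} gives
\[
\Lambda+c(a)=\chi+\frac{|\mu|_S^2}{2R_P}+\frac{\lambda^2|\mu'|_S^2}{2R_A}-\frac{R_A}2\Big|z+\frac{\lambda\mu'}{R_A}\Big|_S^2-\frac{R_P}2\Big|p-z-\frac\mu{R_P}\Big|_S^2.
\]
The maximum over $z$ of the last two terms is $-\frac R2|p+\lambda\mu'/R_A-\mu/R_P|_S^2$. Since $R/R_P=\theta$ and $R/R_A=1-\theta$, it follows that
\[
\gamma=-R\big(\max_z\Lambda+c(a)\big)\ge-R\big(H^\tau(p,M)+c(a)\big).
\]
It remains to multiply by $e^{Rc(a)h}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tests}]
Fix $(p,M)$, $a'\in\Dc(a)$, $\lambda\ge0$ and $(b',S)\in\Theta_A(a')$. The function $\Lambda$ is strongly concave in $z$. It is affine in $(b_A,b_P)$, which ranges over the compact convex set $B_A(a,S)\times B_P(a,S)$, and the coefficient $1+\lambda$ of $z\cdot b_A$ is positive. By the minimax theorem,
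\begin{align*}
\min_{b_A,b_P}\max_z\Lambda&=\max_z\big\{L_a(S,z;p,M)+\lambda\big(F_a(S,z)-z\cdot b'+c(a')\big)\big\}\\
&\le\max_z\big\{L_a(S,z;p,M)+\lambda\Delta_{a,a'}(S,z)\big\}.
\end{align*}
The measurable maximum theorem provides minimisers which are Borel in $(b',S)$. They define a deviation test for which $H^\tau(p,M)$ is at most the maximum in \eqref{e:pair}. The same computation with $\lambda=0$, at a point $S$ attaining the minimum in $H_a^\FB(p,M)$, gives a sharing test with $H^\tau(p,M)=H^\FB_a(p,M)$.

Thus the infimum of $H^\tau$ over all tests of $a$ is at most $H_a$, and the infimum over sharing tests is at most $H_a^\FB$. The functions $H^\tau$ are continuous, so by Lindel\"of's theorem countable sub--families have the same infima.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:BS}]
We prove the upper bound, the other being symmetric. The three structural properties imply that $T_h$ preserves Lipschitz constants. Extend $u_h$ and $u$ to $t\in[-T,T]$, so that $0$ is an interior time. Comparing $\ell$ with a mollification gives, for every $\varepsilon>0$ and small $h$,
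\[
u_h(t,\cdot)\le\ell+\varepsilon+C_\varepsilon(T-t).
\]
The upper relaxed limit $\overline u$ of $u_h$ therefore satisfies $\overline u\le\ell+C$ and $\overline u(T,\cdot)\le\ell$.

We check that $\overline u$ is a sub--solution at any interior point $(t,x)$ where it is finite. Since $H$ is continuous, it is enough to consider test functions of the form $\vartheta(t)+\psi(x)$. As $\overline u\le\ell+C$, we may modify them away from $(t,x)$ so that $\psi\in\Tc$, $\psi-\ell\to+\infty$ at infinity, and $\overline u-\vartheta-\psi$ has a strict global maximum at $(t,x)$. Along a subsequence, $u_h-\vartheta-\psi$ then has global maximum points $(t_h,x_h)\to(t,x)$, with $t_h$ on the grid. Monotonicity and commutation with constants give
\[
\vartheta(t_h)+\psi(x_h)\le\vartheta(t_h+h)+T_h\psi(x_h).
\]
Dividing by $h$, we obtain $-\vartheta'(t)-H(D\psi(x),D^2\psi(x))\le0$.

Hence $\max(\overline u,u)$ is a sub--solution with linear growth and terminal value $\ell$. The comparison principle gives $\overline u\le u$.
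\end{proof}

\end{document}
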